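# WHEN MUST A PROXIMAL POINT ALGORITHM CONVERGE STRONGLY? EXACT CONDITIONS IN HILBERT SPACES AND HILBERT BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong convergence of proximal and fixed point iterations is often obtained by assuming that one of the mappings is semi-compact. We prove the converse in Hilbert spaces and Hilbert balls. If a nonexpansive mapping with a fixed point is not semi-compact, then there is a convex function, minimized at one of its fixed points, for which the proximal point algorithm of Uddin, Garodia and Khan converges only weakly from an open set of initial points. In the same spaces we determine the closed convex sets $C$ for which alternating projections converge strongly with every closed convex set meeting $C$. They are the sets in which every bounded sequence converging weakly to a boundary point converges strongly. In Hilbert spaces we obtain corresponding characterizations for the proximal gradient and Douglas–Rachford methods.

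## 1. Introduction

The proximal point algorithm of Martinet [19] and Rockafellar [22] converges weakly to a minimizer of a convex function on a Hilbert space, provided that one exists. Likewise, alternating projections onto two intersecting closed convex sets converge weakly [9]. Both results extend to complete CAT(0) spaces [1, 3].

Strong convergence can fail. Genel and Lindenstrauss [14] showed this for averaged iterations, Baillon [4] for gradient flows, Güler [17] for the proximal point algorithm and Hundal [18] for alternating projections (see also [7, 20]). More recent counterexamples concern the Douglas–Rachford method [11, 12] and Cesàro means [8]. Positive results therefore need further assumptions, such as compactness, uniform convexity, interior points or an error bound [5, 16, 23].

Uddin, Garodia and Khan [25] studied the following algorithm for a proper convex lower semi-continuous function $f$ and nonexpansive mappings $T_1,T_2,T_3$ in a complete CAT(0) space $X$:

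$$
\begin{aligned}
w_n&=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\Big],\\
z_n&=(1-\gamma_n)w_n\oplus\gamma_nT_1w_n,\\
y_n&=(1-\beta_n)z_n\oplus\beta_nT_2z_n,\\
x_{n+1}&=(1-\alpha_n)T_2z_n\oplus\alpha_nT_3y_n .
\end{aligned}\tag{1.1}
$$

Here $0<a\le\alpha_n,\beta_n,\gamma_n\le b<1$, $\lambda_n\ge\lambda>0$, and

$$\omega:=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname{argmin}f\neq\emptyset .$$

They proved $\Delta$-convergence to a point of $\omega$. They obtained strong convergence under an error bound called condition $(\Omega)$, and also when one of $T_1,T_2,T_3$ or the resolvent of $f$ is semi-compact [25, Theorems 3.3 and 3.4].

The second result says that one good ingredient forces strong convergence, whatever the other ingredients are. *Which mappings, functions and sets have this property?* The counterexamples above do not answer this question, because all their ingredients are chosen for the purpose. A necessary condition requires a counterexample built around an arbitrary given mapping.

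We answer the question when $X$ is a Hilbert space or a Hilbert ball.

* A prescribed proper part of the data forces strong convergence of (1.1) if and only if it is semi-compact as a family (Theorem 3.2).
* If only a convex constraint is left free, the exact condition is semi-compactness at the boundary of the fixed point set (Theorem 3.3). This also classifies the sets that can occur in a counterexample of Hundal's type (Corollary 3.1).
* For a problem with a unique solution, condition $(\Omega)$ on bounded sets holds if and only if strong convergence survives all small convex Lipschitz perturbations that are minimized at the solution (Theorem 3.4).

To our knowledge, the necessity statements are new even in $\ell^2$. They do not hold in all CAT(0) spaces (Example 4.3).

We borrow two ideas from the classical counterexamples, particularly [4, 18, 20]: a curve made of quarter circles through an orthonormal sequence, and widely separated time scales. We cannot compute the orbit, since the given mapping is unknown. Instead, we show that two inequalities of Fejér type force the orbit to follow the curve. This is why one construction serves several algorithms.

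## 2. Preliminaries

We refer to [2, 10] for complete CAT(0) spaces. In such a space,

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y).\tag{2.1}$$

The metric projection onto a nonempty closed convex set $C$ is denoted by $P_C$. Our mappings are defined on all of $X$; a nonexpansive self-mapping $T$ of $C$ may be replaced by $TP_C$.

For a proper convex lower semi-continuous $f$, put

$$J^f_\mu x=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\mu}d^2(y,x)\Big],\qquad J^f=J_1^f .$$

If $f$ is the indicator function of $C$, then $J_\mu^f=P_C$.

**Lemma 2.1.** ([2]) *The mapping $J^f_\mu$ is nonexpansive and its fixed points are the minimizers of $f$. Moreover:*

(i) *for every minimizer $p$,*
$$d^2(x,J^f_\mu x)+2\mu\big(f(J^f_\mu x)-f(p)\big)\le d^2(x,p)-d^2(J^f_\mu x,p);$$

(ii) *for $0<\mu\le\nu$, we have $\frac\mu\nu\, d(x,J^f_\nu x)\le d(x,J^f_\mu x)\le2d(x,J^f_\nu x)$.*

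Part (ii) follows from the resolvent identity, which gives $d(J^f_\mu x,J^f_\nu x)\le(1-\mu/\nu)d(x,J^f_\nu x)$. From (i) and the definition of $J^f$ we get, for a minimizer $p$,

$$f(J^fx)-f(p)\le d(x,p)\,d(x,J^fx),\qquad d^2(x,J^fx)\le2(f(x)-f(p)).\tag{2.2}$$

A bounded sequence *$\Delta$-converges* to $p$ if, for each of its subsequences $\{v_n\}$, the point $p$ is the unique minimizer of $\limsup_n d(v_n,\cdot)$.

**Lemma 2.2.** (see [2, 13]) *Every bounded sequence has a $\Delta$-convergent subsequence. If $T$ is nonexpansive, $\{x_n\}$ $\Delta$-converges to $p$ and $d(x_n,Tx_n)\to0$, then $Tp=p$.*

**Definition 2.1.** Let $\mathcal S$ be a finite family of nonexpansive mappings with common fixed point set $F(\mathcal S)$. Its *residual* is the $2$-Lipschitz function
$$r_{\mathcal S}(x)=\max_{S\in\mathcal S}d(x,Sx).$$
The family is *semi-compact* if every bounded sequence with $r_{\mathcal S}(x_n)\to0$ has a convergent subsequence. A point $p$ is a *defect point* of $\mathcal S$ if some sequence $\Delta$-converging to $p$ satisfies $r_{\mathcal S}(x_n)\to0$ and $\inf_n d(x_n,p)>0$.

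By Lemma 2.2, defect points belong to $F(\mathcal S)$, and $\mathcal S$ is semi-compact exactly when it has none. The definition of semi-compactness in [25] omits the word "bounded", but only bounded sequences are used there.

**Lemma 2.3.** *If $r_{\mathcal S}(u),r_{\mathcal S}(v)\le\tau$, then $r_{\mathcal S}^2\le\tau d(u,v)+\tau^2$ on $[u,v]$.*

*Proof.* Let $x=(1-t)u\oplus tv$ and $S\in\mathcal S$. Then $d(Sx,u)\le td(u,v)+\tau$ and $d(Sx,v)\le(1-t)d(u,v)+\tau$. Apply (2.1) with $z=Sx$. ∎

**Definition 2.2.** A *Hilbert ball* is the open unit ball of a real or complex Hilbert space $H$, with the metric given by

$$\cosh d(x,y)=\frac{|1-\langle x,y\rangle|}{\sqrt{(1-\|x\|^2)(1-\|y\|^2)}}.\tag{2.3}$$

By a *model space* we mean a real Hilbert space $H$ or a Hilbert ball. A *real subspace* is a closed real-linear subspace of $H$ on which the inner product is real.

We use the following standard properties of a model space $X$; see [15] and [10, Chapter II.10]. Boundedness always refers to $d$.

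**(P1)** $X$ is a complete CAT(0) space, its geodesics extend to lines, and its isometry group is transitive.

**(P2)** We have $\|x-y\|\le d(x,y)$. The two metrics are Lipschitz equivalent on bounded sets, and their ratio tends to $1$ as $x,y\to0$. On $B:=\{\|x\|\le1/2\}$ we have $d(x,y)\le2\|x-y\|$.

**(P3)** For bounded sequences, $\Delta$-convergence is weak convergence in $H$.

**(P4)** For a real subspace $V$, geodesics between points of $V\cap X$ are straight segments.

Put $\psi(t)=t^2/2$ in a Hilbert space and $\psi(t)=\cosh t-1$ in a Hilbert ball. The set $B$ is a $d$-ball about $0$ of radius less than $1$ and diameter at most $\log3$. The function $\psi$ is $2$-Lipschitz on $[0,\log 3]$.

The Hilbert space case of the next lemma is the classical interior point argument [16, 21].

**Lemma 2.4.** *Let $X$ be a model space and $0<t\le1/2$. If $d(y,v)\le d(x,v)$ whenever $\|v\|\le t$, then*
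$$\tfrac t2\|x-y\|\le\psi(d(x,0))-\psi(d(y,0)).$$

*Proof.* Assume $x\ne y$ and take $v=t(x-y)/\|x-y\|$. In a Hilbert space, expand the squares. In a Hilbert ball, (2.3) gives
$$\frac{\cosh d(x,0)}{\cosh d(y,0)}\ge\Big|1+\frac{t\|x-y\|}{1-\langle x,v\rangle}\Big|\ge1+\frac t2\|x-y\|,$$
because $\operatorname{Re}\frac1{1-\zeta}\ge\frac12$ for $|\zeta|<1$. ∎

**Lemma 2.5.** *Let $F$ be a closed convex subset of a model space with $0\in\partial F$. At least one of the following holds.*

(a) *Some unit vector $u$ satisfies $\operatorname{Re}\langle y,u\rangle\le0$ for all $y\in F\cap B$.*

(b) *For every $\sigma>0$ and every finite $\Phi\subset H$, some unit vector $u\perp\Phi$ satisfies $\operatorname{Re}\langle y,u\rangle\le\sigma$ for all $y\in F\cap B$.*

*Proof.* Let $0<t<1$ and choose $x\notin F$ with $d(x,0)<t^2$. Extend the geodesic from $P_Fx$ through $x$ to a point $x_t$ at distance $t$ from $P_Fx$. At $P_Fx$ it makes an angle of at least $\pi/2$ with every segment into $F$ [10, Proposition II.2.4]. Hence $d(x_t,F)=t$. Also $\|x_t\|\le t+t^2$. Put $v_t=x_t/\|x_t\|$.

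Let $y\in F\cap B$ and suppose that $\kappa=\operatorname{Re}\langle y,v_t\rangle>0$. Then $y'=\kappa\|x_t\|y$ lies in $F$ by (P4), and $\|x_t-y'\|^2\le\|x_t\|^2(1-\kappa^2)$. By (P2),
$$t\le d(x_t,y')\le(1+o(1))\,t\sqrt{1-\kappa^2}\qquad(t\to0),$$
uniformly in $y$. Therefore $\sup_{y\in F\cap B}\operatorname{Re}\langle y,v_t\rangle\to0$.

Choose $t_j\to0$ with $v_{t_j}\rightharpoonup v$. If $v\neq0$, then (a) holds with $u=v/\|v\|$. If $v=0$, the normalized projections of $v_{t_j}$ onto $\Phi^\perp$ differ from $v_{t_j}$ by $o(1)$, and (b) holds. ∎

## 3. Main Results

The parameter sequences of (1.1) are fixed from now on. We first isolate the two inequalities on which the construction rests.

**Definition 3.1.** Let $c>0$ and $L_n>0$ be given, and let $p\in F(\mathcal S)$. A sequence $\{x_n\}$ is *admissible for $\mathcal S$ at $p$* if, for all $n$,

$$d(x_{n+1},v)\le d(x_n,v)+L_n\sqrt{r_{\mathcal S}(v)}\quad\text{whenever }d(v,p)\le1,\tag{3.1}$$

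$$c\,r_{\mathcal S}(x_n)^2\le d^2(x_n,p)-d^2(x_{n+1},p).\tag{3.2}$$

Suppose that (3.2) holds for every $p\in F(\mathcal S)\neq\emptyset$. Then $r_{\mathcal S}(x_n)\to0$, and $d(x_n,p)$ is nonincreasing for each such $p$. Consequently, *if one subsequence converges, the whole sequence converges to a point of $F(\mathcal S)$.* We use this fact repeatedly.

**Lemma 3.1.** *There are constants $c,L_n$, depending only on the parameters of (1.1), with the following property. Let $X$ be a complete CAT(0) space, let $p\in\omega$, and let $g$ be a convex $1$-Lipschitz function minimized at $p$. Then every sequence generated by (1.1), with $f+g$ in place of $f$, is admissible for $\{J^f,J^g,T_1,T_2,T_3\}$ at $p$.*

The choice $g=0$, for which $J^g$ is the identity, covers (1.1) itself.

*Proof.*  Put $\varphi=f+g$ and let $r$ be the residual of the family. Let $d(v,p)\le1$, so that $r(v)\le2$. By (2.2),
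$$f(J^fv)-f(p)\le r(v),\qquad g(J^fv)-g(p)\le g(J^gv)-g(p)+2r(v)\le3r(v).$$
The second inequality of (2.2), applied to $\varphi$ at $J^fv$, now yields
$$d(v,J^\varphi v)\le2r(v)+\sqrt{8r(v)}\le6\sqrt{r(v)}.$$
By Lemma 2.1(ii), the first line of (1.1) moves $v$ by at most $6(2+\lambda_n)\sqrt{r(v)}$. Each of the other three lines adds at most $r(v)$ to this bound. Since the full step is a nonexpansive mapping, (3.1) holds with $L_n=6\lambda_n+18$.

For (3.2), we quantify the argument of [25, Lemma 3.1]. Lemma 2.1(i) and (2.1) give
$$
\begin{aligned}
d^2(x_n,p)-d^2(x_{n+1},p)\ge{}&d^2(x_n,w_n)+2\lambda\big(\varphi(w_n)-\varphi(p)\big)\\
&+a^2(1-b)\big[d^2(w_n,T_1w_n)+d^2(z_n,T_2z_n)+d^2(T_2z_n,T_3y_n)\big].
\end{aligned}
$$
Write the left side as $a^2(1-b)t^2$ with $t\ge0$. Each of the four distances on the right is at most $t$. Thus $d(x_n,z_n)\le2t$, $d(x_n,y_n)\le3t$, $d(x_n,x_{n+1})\le 4t$ and $d(x_n,T_ix_n)\le7t$ for $i=1,2,3$. By (2.2), both $J^f$ and $J^g$ move $w_n$ by at most $t/\sqrt\lambda$. Hence $r(x_n)\le(7+\lambda^{-1/2})t$, which proves (3.2). ∎

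We now come to the main construction.

**Theorem 3.1.** *Let $X$ be a model space and let $p$ be a defect point of a finite family $\mathcal S$ of nonexpansive mappings. Fix $c$, $\{L_n\}$ and $\eta\in(0,1]$.*

(i) *There are a convex $\eta$-Lipschitz function $g$ with unique minimizer $p$ and a nonempty open set $U$ with the following property. No sequence that starts in $U$ and is admissible for $\mathcal S\cup\{J^g\}$ at $p$ has a convergent subsequence.*

(ii) *If $p\in\partial F(\mathcal S)$, the same conclusion holds with $P_D$ in place of $J^g$, for some bounded closed convex set $D$ containing $p$.*

*If $X$ is a Hilbert space, we can also arrange that $g$ has an $\eta$-Lipschitz gradient and that, in both cases, the Cesàro means of these sequences do not converge strongly.*

*Proof.* By (P1), assume $p=0$. Write $r_0=r_{\mathcal S}$ and $F=F(\mathcal S)$. Let $r$ denote the residual of the enlarged family.

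**Step 1: the curve.** There is a bounded sequence $v_n\rightharpoonup0$ with $r_0(v_n)\to0$ and $\|v_n\|\ge2\rho$, for some $\rho\in(0,1/4]$. By Lemma 2.3, $r_0(2\rho v_n/\|v_n\|)\to0$. Projecting onto the orthogonal complement of a finite set and normalizing, we obtain:

**(E)** For every $\tau>0$ and every finite $\Phi\subset H$, there is a unit vector $e\perp\Phi$ with $r_0(2\rho e)\le\tau$.

We shall select an orthonormal sequence $\{e_m\}$ using (E). Given positive integers $\ell_m$, let the $m$th *block* consist of the points
$$\rho\Big(\cos\frac{j\pi}{2\ell_m}\,e_m+\sin\frac{j\pi}{2\ell_m}\,e_{m+1}\Big),\qquad j=0,\dots,\ell_m-1 .$$
List the blocks in order as $q_1,q_2,\dots$, and let $m(k)$ be the block containing $q_k$. Then $\|q_k\|=\rho$ and $q_k\rightharpoonup0$.

The numbers $s_k=\|q_k-q_{k+1}\|^2$ do not depend on the choice of $\{e_m\}$. Their sum over block $m$ is at most $\pi^2\rho^2/(4\ell_m)$. We fix the $\ell_m$ so that
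$$\sum_ks_k\le\psi(\rho/4)/16.\tag{3.3}$$

Let $I_k=\{j<k:\ m(j)\ge m(k)-1\}$. We have
$$
\langle q_j,q_k-q_{k+1}\rangle\le
\begin{cases}
s_k/2,&j=k,\\
\rho^2,&j\in I_k,\\
0,&\text{otherwise.}
\end{cases}\tag{3.4}
$$
The first case is an equality. The second holds because all inner products $\langle q_i,q_j\rangle$ lie in $[0,\rho^2]$. If $j<k$ and $j\notin I_k$, then $q_j$ is orthogonal to $q_k$ and $q_{k+1}$. If $j>k$, the projection of $q_j$ onto the plane of block $m(k)$ is either zero or has polar angle between that of $q_{k+1}$ and $\pi/2$. This proves the last case.

**Step 2: following the curve.** In Steps 3 and 4 we shall choose numbers $\varepsilon_k>0$ recursively. Put $N_0=1$. Once $\varepsilon_k$ is known, choose an integer $N_k$ and then $\tau_k>0$ so that
$$N_k\ge kN_{k-1},\qquad c\,\varepsilon_k^2(N_k-N_{k-1})>1,\qquad\sqrt{\tau_k}\sum_{n<N_k}L_n\le s_k .\tag{3.5}$$

By (P4) and two applications of Lemma 2.3, there is $\tau_k'>0$ with the following property. If $e,e'$ are orthonormal and $r_0(2\rho e),r_0(2\rho e')\le\tau'_k$, then $r_0\le\tau_k$ on the triangle with vertices $0,2\rho e,2\rho e'$.

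We select $e_m$ only after $\tau_k'$ is known for every $k$ in the first $m$ blocks. Using (E), we take $e_m$ orthogonal to all vectors selected earlier, with $r_0(2\rho e_m)\le\tau'_k$ for all these $k$. Since block $m$ lies in the triangle with vertices $0,2\rho e_m,2\rho e_{m+1}$, this rule ensures
$$r_0(q_k)\le\tau_k\quad\text{for all }k.\tag{3.6}$$

We shall arrange the following two conditions, for a real subspace $V$ containing all the $e_m$ and for every $k$.

**(A)** $r(q_k)\le\tau_k$.

**(B)** If $x\in B$ and $r(x)\le\varepsilon_k$, there is $y\in V\cap B$ with $d(x,y)\le s_k$ and $\langle y,q_k-q_{k+1}\rangle\le s_k$.

We first show that these conditions suffice. Set
$$U=\{x:\ \psi(d(x,q_1))<\psi(\rho/4)/2\}\subset B,$$
and let $\{x_n\}$ be admissible with $x_1\in U$. By (3.2), the sequence stays in $B$. By (3.2) and (3.5), there is $n_k\in[N_{k-1},N_k)$ with $r(x_{n_k})\le\varepsilon_k$.

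Put $n_0=1$ and $E_k=\psi(d(x_{n_{k-1}},q_k))$. Summing (3.1) with $v=q_k$, and using (A) and (3.5), we get
$$\psi(d(x_n,q_k))\le E_k+2s_k\qquad(n_{k-1}\le n\le N_k).\tag{3.7}$$

Let $y$ be the point given by (B) for $x=x_{n_k}$. Since $\|q_k\|=\|q_{k+1}\|$,
$$\psi(d(y,q_{k+1}))-\psi(d(y,q_k))=\theta\,\langle y,q_k-q_{k+1}\rangle\le2s_k .$$
Here $\theta=1$ in a Hilbert space, and $\theta=((1-\|y\|^2)(1-\rho^2))^{-1/2}\le2$ in a Hilbert ball. Replacing $y$ by $x_{n_k}$ changes the left side by at most $4s_k$. Together with (3.7), this gives $E_{k+1}\le E_k+8s_k$.

It follows from (3.3) and (3.7) that
$$\|x_n-q_k\|\le d(x_n,q_k)\le\rho/4\qquad(N_{k-1}\le n\le N_k).\tag{3.8}$$
A strong cluster point of $\{x_n\}$ would have norm at least $3\rho/4$, because $\|q_k\|=\rho$. It would also have norm at most $\rho/4$, because $q_k\rightharpoonup0$. So there is none.

In a Hilbert space, the mean of $x_1,\dots,x_{N_k}$ is within $\rho/4+1/k$ of $q_k$. The same argument shows that the means do not converge.

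**Step 3: proof of (i).** Let $h(t)=\sqrt{1+t^2}-1$. Starting from $\eta_1=\eta/2$, define recursively
$$\varepsilon_k=\eta_kh(s_k/2),\qquad\eta_{k+1}=\min\{\eta_k/2,\ \tau_k/4\},$$
with $\tau_k$ as in (3.5). Select the $e_m$ by the rule of Step 2, and let $V$ be their closed real span.

Let $K_k$ be the closed convex hull of $\{q_j:j\ge k\}$ in $V$. It is convex in $X$ by (P4), and it contains the weak limit $0$. It lies in the closed span of $\{e_m:m\ge m(k)\}$, so $\bigcap_kK_k=\{0\}$. Define
$$g(x)=\sum_{k\ge1}\eta_k\,h(d(x,K_k)).$$
This function is convex, nonnegative and $\eta$-Lipschitz, and it vanishes only at $0$. In a Hilbert space, the gradient of $h(d(\cdot,K_k))$ is the composition of the nonexpansive mappings $I-P_{K_k}$ and $v\mapsto v/\sqrt{1+\|v\|^2}$. Thus $\nabla g$ is $\eta$-Lipschitz.

The first $k$ terms of $g$ are minimized at $q_k$, and the remaining sum is $2\eta_{k+1}$-Lipschitz. Therefore
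$$\tfrac12d^2(q_k,J^gq_k)\le g(q_k)-g(J^gq_k)\le2\eta_{k+1}d(q_k,J^gq_k).$$
So $d(q_k,J^gq_k)\le\tau_k$, and (A) follows from (3.6).

Let $x\in B$ and $r(x)\le\varepsilon_k$. By (2.2), $g(J^gx)\le\varepsilon_k$, whence $d(J^gx,K_k)\le s_k/2$. As $\varepsilon_k\le s_k/2$, the point $y=P_{K_k}x$ satisfies $d(x,y)\le s_k$. By (3.4), $\langle y,q_k-q_{k+1}\rangle\le s_k/2$. This proves (B).

**Step 4: proof of (ii).** Each index belongs to only finitely many of the finite sets $I_k$. We can therefore fix numbers $\sigma_j>0$ such that $\sum_{j\in I_k}\sigma_j\le s_k$ for every $k$.

Apply Lemma 2.5 to the closed convex set $F$. If alternative (a) holds, select its vector $u$ before all other vectors. For $k=1,2,\dots$, make the following choices in order.

1. Let $\varepsilon_k$ be the minimum of $s_k$ and the numbers $\delta_j/3$, $j<k$, defined at earlier stages. Choose $N_k,\tau_k,\tau_k'$ as in Step 2.

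2. Put $\eta_k=\min\{\tau_k/2,\ 2^{-k-1}\}$.

3. Choose a unit vector $u_k$ with $\operatorname{Re}\langle\cdot,u_k\rangle\le\eta_k\sigma_k$ on $F\cap B$. In alternative (a), take $u_k=u$. Otherwise use (b), and take $u_k$ orthogonal to all vectors selected earlier.

4. Choose $\delta_k>0$ such that
$$y\in B,\quad r_0(y)\le\delta_k\quad\Longrightarrow\quad\operatorname{Re}\langle y,u_k\rangle\le2\eta_k\sigma_k .\tag{3.9}$$

5. If $k$ is the last index of block $m$, select $e_m$ by the rule of Step 2.

The fourth choice is possible. Otherwise weak compactness of $B$, (P3) and Lemma 2.2 would give $y\in F\cap B$ with $\operatorname{Re}\langle y,u_k\rangle\ge2\eta_k\sigma_k$, contrary to the third choice.

Every $e_m$ is orthogonal to every $u_k$, and the $u_k$ are either all equal or orthonormal. Hence the closed real span $V$ of these vectors is a real subspace. Define
$$D=\overline{\operatorname{conv}}\,\{q_k+\eta_ku_k:\ k\ge1\}\subset V\cap B .$$
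This set is closed and convex in $X$. It contains $0$, since $q_k+\eta_ku_k\rightharpoonup0$. Also $d(q_k,D)\le2\eta_k\le\tau_k$, so (A) holds.

For a finite convex combination $y=\sum_j\mu_j(q_j+\eta_ju_j)$, we have $\mu_j\eta_j\le\langle y,u_j\rangle$. Thus (3.4) gives
$$\langle y,q_k-q_{k+1}\rangle\le\frac{s_k}2+\rho^2\sum_{j\in I_k}\frac{\langle y,u_j\rangle}{\eta_j}.\tag{3.10}$$
By continuity, (3.10) holds for all $y\in D$.

Finally, let $x\in B$ with $r(x)\le\varepsilon_k$, and put $y=P_Dx$. Then $d(x,y)\le\varepsilon_k\le s_k$, and $r_0(y)\le3\varepsilon_k\le\delta_j$ for every $j<k$. By (3.9) and (3.10),
$$\langle y,q_k-q_{k+1}\rangle\le s_k/2+2\rho^2s_k\le s_k .$$
This proves (B) and completes the proof. ∎

With only one item prescribed, the next theorem is the converse of [25, Theorem 3.4] in model spaces.

**Theorem 3.2.** *Let $X$ be a model space. Prescribe one, two or three of $f,T_1,T_2,T_3$. Let $\mathcal S$ be the prescribed family, with $f$ represented by $J^f$, and assume $F(\mathcal S)\ne\emptyset$. The following are equivalent.*

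(i) *For every choice of the remaining data with $\omega\neq\emptyset$, and every $x_1$, the sequence (1.1) converges strongly.*

(ii) *$\mathcal S$ is semi-compact.*

*Proof.* By Lemma 3.1, the sequence is bounded and $r_{\mathcal S}(x_n)\to0$. Under (ii) it has a convergent subsequence, so it converges.

If (ii) fails, take a defect point $p$ and apply Theorem 3.1(i) with the constants of Lemma 3.1. If $f$ is free, set $f=g$. Otherwise set one free mapping equal to $J^g$. Let all other free mappings be the identity. Then $p\in\omega$, and (1.1) is admissible for $\mathcal S\cup\{J^g\}$ at $p$. It does not converge strongly when $x_1\in U$. ∎

When only a constraint set may vary, the answer is different.

**Theorem 3.3.** *Let $X$ be a model space, $\mathcal S=\{T_1,T_2,T_3\}$ and $F=F(\mathcal S)\neq\emptyset$. The following are equivalent.*

(i) *Whenever $f$ is the indicator function of a closed convex set $D$ meeting $F$, the sequence (1.1) converges strongly for every $x_1$.*

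(ii) *No boundary point of $F$ is a defect point of $\mathcal S$.*

*Proof.* Theorem 3.1(ii) and Lemma 3.1 show that (i) implies (ii).

Assume (ii). By Lemmas 2.2 and 3.1, a subsequence of $\{x_n\}$ $\Delta$-converges to some $p\in F\cap D$. If $p\in\partial F$, then $p$ is not a defect point. A further subsequence therefore converges strongly, and so does the whole sequence.

If $p$ is an interior point of $F$, move it to $0$. The last three lines of (1.1) give $d(x_{n+1},v)\le d(w_n,v)$ for all $v\in F$. By Lemma 2.4, for some fixed $t>0$,
$$\tfrac t2\|w_n-x_{n+1}\|\le\psi(d(w_n,0))-\psi(d(x_{n+1},0))\le\psi(d(x_n,0))-\psi(d(x_{n+1},0)).$$
Hence $\sum_n d(w_n,x_{n+1})<\infty$ by (P2). Since $w_{n+1}=P_Dx_{n+1}$ and $w_n\in D$, we also have $d(x_{n+1},w_{n+1})\le d(x_{n+1},w_n)$. Thus $\{x_n\}$ has finite length and converges. ∎

**Corollary 3.1.** *Let $C$ be a nonempty closed convex subset of a model space.*

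(i) *The sequence $(P_CP_D)^nx$ converges strongly for every $x$ and every closed convex $D$ meeting $C$ if and only if every bounded sequence in $C$ that converges weakly to a point of $\partial C$ converges strongly.*

(ii) *The sequence $(P_CP_DP_{D'})^nx$ converges strongly for every $x$ and all closed convex $D,D'$ with $C\cap D\cap D'\neq\emptyset$ if and only if $C$ is boundedly compact.*

*Proof.* A product $G$ of $m$ projections with a common fixed point $p$ is nonexpansive and moves $v$ by at most $m\,r(v)$, where $r$ is the residual of the projections. By Lemma 2.1(i) and the Cauchy–Schwarz inequality, $d^2(x,p)-d^2(Gx,p)\ge r(x)^2/m$. Its orbits are therefore admissible with $L_n=2m$ and $c=1/m$.

A sequence with $d(v_n,C)\to0$ may be replaced by $\{P_Cv_n\}$. So the condition in (i) says that $P_C$ has no defect point in $\partial C$. Its necessity follows from Theorem 3.1(ii). Its sufficiency is proved exactly as in Theorem 3.3, with $w_n=P_Dx_n$ and $x_{n+1}=P_Cw_n$.

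In (ii), bounded compactness gives a convergent subsequence, hence convergence. If $C$ is not boundedly compact, $P_C$ has a defect point, which we move to $0$. For any unit vector $u$, the set $D=X\cap u^\perp$ is closed and convex, being the fixed point set of an isometric reflection. Bounded weakly null sequences approach $D$, so $0$ is a defect point of $\{P_C,P_D\}$. Since $C\cap D$ has empty interior, Theorem 3.1(ii) supplies $D'$. ∎

We next prescribe all the data. Say that $\mathcal S$ satisfies *condition $(\Omega)$ on bounded sets* if on each bounded set
$$r_{\mathcal S}(x)\ge\phi\big(d(x,F(\mathcal S))\big)$$
for some nondecreasing $\phi$ with $\phi(0)=0$ and $\phi(t)>0$ for $t>0$.

**Theorem 3.4.** *Let $X$ be a model space, $\mathcal S=\{J^f,T_1,T_2,T_3\}$, $\omega\ne\emptyset$ and $\eta\in(0,1]$. The following are equivalent.*

(i) *For every convex $\eta$-Lipschitz function $g$ having a minimizer in $\omega$, the sequence (1.1) with $f+g$ in place of $f$ converges strongly for every $x_1$.*

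(ii) *$\mathcal S$ is semi-compact.*

(iii) *$\omega$ is boundedly compact and $\mathcal S$ satisfies condition $(\Omega)$ on bounded sets.*

*Proof.* Under (ii), Lemma 3.1 gives a convergent subsequence and hence (i). If (ii) fails, Theorem 3.1(i) and Lemma 3.1 give a function $g$ violating (i).

Condition $(\Omega)$ on bounded sets is equivalent to the statement that $d(v_n,\omega)\to0$ for every bounded sequence with $r_{\mathcal S}(v_n)\to0$. Semi-compactness implies this statement and the bounded compactness of $\omega$. Conversely, under (iii) the points $P_\omega v_n$ have a convergent subsequence, and so do the points $v_n$. ∎

When all $T_i$ are the identity, Theorem 3.4 concerns the ordinary proximal point algorithm. By (2.2), condition (ii) then says that every bounded minimizing sequence of $f$ has a convergent subsequence.

Finally, we treat two splitting methods, with step size normalized to $1$.

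**Corollary 3.2.** *Let $f$ be proper, convex and lower semi-continuous on a real Hilbert space $H$. The following are equivalent.*

(i) *For every $u\in H$, every bounded minimizing sequence of $f-\langle u,\cdot\rangle$ has a convergent subsequence.*

(ii) *For every convex $g$ with $1$-Lipschitz gradient such that $f+g$ has a minimizer, every sequence $x_{n+1}=J^f(x_n-\nabla g(x_n))$ converges strongly.*

(iii) *For every proper convex lower semi-continuous $g$ such that $\partial f+\partial g$ has a zero, and every $x_1$, the sequence $\{y_n\}$ defined by*
$$y_n=J^gx_n,\qquad z_n=J^f(2y_n-x_n),\qquad x_{n+1}=x_n+z_n-y_n$$
*converges strongly.*

*Proof.* Replacing $(f,g)$ by $(f-\langle u,\cdot\rangle,\ g+\langle u,\cdot\rangle)$ leaves the iteration in (ii) unchanged. In (iii), it translates $x_n$ by $u$ and leaves $y_n$ unchanged. We may therefore work with functions $f,g$ having a common minimizer $p$.

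Write $Q_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2$. The step in (iii) is the nonexpansive mapping $\frac12\big(I+(2J^f-I)(2J^g-I)\big)$. Expanding squares and using the subgradient inequality gives
$$Q_n\ge\|x_n-x_{n+1}\|^2+2\langle x_n-y_n,y_n-p\rangle+2(f(z_n)-f(p)),\tag{3.11}$$
where all three terms are nonnegative. Thus $\{z_n\}$ is a bounded minimizing sequence of $f$, and $z_n-y_n\to0$. Under (i), $\{y_n\}$ is relatively compact. By Svaiter's theorem [24], it converges weakly whenever $\partial f+\partial g$ has a zero. So (i) implies (iii).

Now let $\nabla g$ be $1$-Lipschitz. By the Baillon–Haddad theorem [6], it is firmly nonexpansive. Also
$$\|x-J^gx\|\le\|\nabla g(x)\|\le2\|x-J^gx\|.$$
For either method, the step $G$ is nonexpansive and satisfies $\|Gx-J^fx\|\le3\|x-J^gx\|$. Moreover,
$$\|x_n-J^gx_n\|\le\sqrt{Q_n},\qquad\|x_n-x_{n+1}\|\le2\sqrt{Q_n}.$$
For (ii), these bounds follow from firm nonexpansiveness of $I-\nabla g$ and $J^f$. For (iii), they follow from (3.11), since $x_n-y_n=\nabla g(y_n)$. Both methods are therefore admissible for $\{J^f,J^g\}$ at every common minimizer, with $L_n=6$ and $c=1/25$.

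By (2.2), condition (i) makes $J^f$ semi-compact, and (ii) follows. If (i) fails, subtract the corresponding linear function from $f$, so that $J^f$ has a defect point. Theorem 3.1(i) gives a smooth $g$ for which $\{x_n\}$ fails to converge in both methods. Since $x_n-J^gx_n\to0$, both (ii) and (iii) fail. ∎

## 4. Examples

**Example 4.1.** Let $X=\ell^2$, with standard basis $\{e_n\}$ and coordinates $\xi_n$. The table applies Corollary 3.1 to several sets $C$. "Always" means strong convergence from every initial point, whenever the sets have a common point.

| Set $C$ | Weakly but not strongly convergent sequence in $C$, with limit in $\partial C$ | With one other set | With two other sets |
|---|---|---|---|
| Hilbert cube | none | always | always |
| Closed unit ball | none | always | can fail |
| Hyperplane $\xi_1=0$ | $e_{n+1}\rightharpoonup0$ | can fail | can fail |
| Positive cone | $e_n\rightharpoonup0$ | can fail | can fail |
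| $\sum\xi_n^2/n\le1$ | $\sqrt{1-1/n}\,e_1+e_n\rightharpoonup e_1$ | can fail | can fail |
| $\sum(\xi_{2n-1}^2+n^2\xi_{2n}^2)\le1$ | $e_{2n-1}\rightharpoonup0$ | can fail | can fail |

The third row recovers Hundal's negative answer. The fifth shows that a smooth, strictly convex body need not force strong convergence. The last set has empty interior and no supporting hyperplane at $0$, which is the situation handled by alternative (b) of Lemma 2.5.

**Example 4.2.** On $\ell^2$, define linear mappings by $T_ie_n=\frac n{n+i}e_n$ for $i=1,2,3$. Each has $0$ as its only fixed point, and its powers converge strongly to $0$. However, $e_n-T_ie_n\to0$, so $0$ is a boundary defect point. By Theorem 3.3, there is a closed convex constraint set containing $0$ for which (1.1) fails to converge strongly.

**Example 4.3.** In a complete $\mathbb R$-tree, (1.1) always converges strongly when $\omega\ne\emptyset$. Indeed, it $\Delta$-converges to some $p\in\omega$ by [25, Theorem 3.1], and $d(x_n,x_{n+1})\to0$ by the proof of Lemma 3.1. Suppose that $d(x_n,p)$ decreases to $\ell>0$. For large $n$, consecutive segments $[p,x_n]$ then share their initial part of length $\ell/2$. Its endpoint $p'$ satisfies $d(x_n,p')\to\ell/2$, contradicting $\Delta$-convergence to $p$.

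On the tree formed by infinitely many unit segments with a common endpoint, the identity is not semi-compact. Hence Theorem 3.2 does not extend to all complete CAT(0) spaces.

## 5. Conclusion

In Hilbert spaces and Hilbert balls, semi-compactness is exactly the property by which one ingredient of (1.1) forces strong convergence for all consistent choices of the others. When the only free ingredient is a convex set, the exact condition is the absence of defect points on the boundary. Thus every closed convex set that violates the boundary condition of Corollary 3.1 belongs to a counterexample of Hundal's type. The necessity proof uses only inequalities (3.1) and (3.2), so it applies to any other iteration that satisfies them with constants independent of the added function or set.
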